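# THE ERROR DISTRIBUTION OF BISECTION SEARCH WITH NOISY RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horstein's probabilistic bisection algorithm (PBA) searches for a point $X^*\in[0,1]$ using left-or-right responses that are correct with probability $p$. Waeber, Frazier, and Henderson [*SIAM J. Control Optim.*, 51 (2013), pp. 2261–2279] proved that its expected absolute error decays at least geometrically. We determine the tail function of the error up to constant factors, uniformly in the number of queries and the required accuracy. For a prior density bounded above and below, $\mathbb P(|X^*-X_n|>e^{-t})$ is comparable to the probability that a certain random walk stays below $t$ for $n$ steps, and we give the order of this probability in closed form. This identifies the error exponent of the PBA, with its polynomial prefactor, at every rate below capacity. It also gives the exact order of $\mathbb E[|X^*-X_n|^r]$ for every $r>0$, which has a phase transition at an explicit $r_*\in(0,1)$.

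**Key words.** probabilistic bisection, Horstein scheme, error exponent, finite time bounds, first passage time, Bayesian performance analysis

**AMS subject classifications.** 93E20, 68W40, 62C10, 60F10, 60G50

## 1. Introduction

Suppose that an unknown point $X^*\in[0,1]$ must be found by asking on which side of a chosen point it lies, and that each answer is correct only with probability $p\in(1/2,1)$. The probabilistic bisection algorithm (PBA) of Horstein [7] maintains the posterior distribution of $X^*$. After $n$ answers, the posterior median $X_n$ serves both as the estimate and as the next query. The method was designed for communication over a binary symmetric channel with feedback, and it is also used for stochastic root-finding and boundary detection; see [4, 13].

The main theorem of Waeber, Frazier, and Henderson [13, Theorem 5.1] states that $\mathbb E[|X^*-X_n|]=o(c^{-n})$ for some $c>1$ when $X^*$ is drawn from the prior. That paper leaves open the exact rate and the finite time behavior. Moreover, the mean is governed by rare runs with a large error, so it gives limited information about the probability that $n$ queries achieve a prescribed accuracy.

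In this paper we determine that probability up to constant factors. Put $q=1-p$ and

$$I=p\ln(2p)+q\ln(2q),\qquad \rho(r)=p(2p)^{-r}+q(2q)^{-r},\qquad J(x)=\max_{r\ge0}\{-rx-\ln\rho(r)\}.$$

Here $I$ is the channel capacity in nats. For a prior density bounded above and below, Theorem 5.1 shows that

$$\mathbb P\big(|X^*-X_n|>e^{-t}\big)\asymp\frac{1+t}{n+\sqrt n\,(nI-t)}\,e^{-nJ(t/n)}\qquad\text{for }t_0\le t\le nI. \tag{1.1}$$

The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants. These constants and $t_0$ do not depend on $n$ or $t$. The same estimate holds for the smallest error up to time $n$ and for the largest error from time $n$ onward.

There are two principal consequences. First, for every rate $R\in(0,I)$,

$$\mathbb P\big(|X^*-X_n|>e^{-nR}\big)\asymp n^{-1/2}e^{-nJ(R)}\qquad\text{as }n\to\infty. \tag{1.2}$$

Second, let $r_*\in(0,1)$ be the minimizer of $\rho$ and let $\lambda=\rho(r_*)$. Then

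$$\mathbb E\big[|X^*-X_n|^r\big]\asymp\begin{cases}\rho(r)^n,&0<r<r_*,\\ n^{-1/2}\lambda^n,&r=r_*,\\ n^{-3/2}\lambda^n,&r>r_*.\end{cases} \tag{1.3}$$

The case $r=1$ contains the theorem of [13].

Several earlier results bear on (1.1)–(1.3). Shayevitz and Feder [11] proved that Horstein's scheme achieves capacity, but their quantitative error analysis covers only rates below a threshold. Lalitha, Khina, and Javidi [8] analyzed a causal variant by combining the posterior tail masses of [13] with the moment method of Burnashev and Zigangirov [2]. Applied to the PBA, their moment inequality already gives $\mathbb E[|X^*-X_n|]=O(\lambda^n)$. By Markov's inequality this yields the exponent $-\ln\lambda-R$ in (1.2), which is void for $R\ge-\ln\lambda$. Frazier, Henderson, and Waeber [4] proved almost sure geometric convergence at a fixed root for a version with a conservative update. The recent paper [14] obtains a geometric rate by studying the query dynamics directly.

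The closest result to (1.2) is due to Li and El Gamal [10]. To make the analysis tractable, they changed the scheme: the message set is finite, and a shared random cyclic shift is applied before every query. For that scheme they proved that the exponent is at least $\sup_{r>0}\{-rR-\ln\max(\rho(r),\psi)\}$, where $\psi<1$ is defined by a separate optimization problem. They also observed that this bound nearly coincides with the exponent of threshold decoding for random codes, which is $J(R)$. Our result concerns the original algorithm, has no truncation $\psi$, and includes a converse that is sharp up to a constant factor. To our knowledge, the exact error exponent of the PBA was not previously known.

Section 2 fixes the model. Section 3 describes the algorithm and its basic structure. Section 4 collects estimates for the associated random walk. Section 5 states and proves the main result and derives its consequences, and section 6 concludes. Proofs of auxiliary statements are in the appendix. We write iid for independent and identically distributed, cdf for cumulative distribution function, and $\mathbb E[Y;A]$ for $\mathbb E[Y\mathbb 1_A]$.

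## 2. Problem statement

The point $X^*$ has a known positive density $f_0$ on $[0,1]$. Let $(Q_n)_{n\ge0}$ be iid Bernoulli($p$) variables independent of $X^*$. The correct response to the query $X_n$ is $+1$ if $X^*\ge X_n$ and $-1$ otherwise. The observed response $Z_n$ is the correct one if $Q_n=1$ and its negative if $Q_n=0$. The query $X_n$ must be measurable with respect to $\mathcal G_n=\sigma(Z_0,\dots,Z_{n-1})$. Our performance measure is $\mathbb P(|X^*-X_n|>e^{-t})$ as a function of both $n$ and $t$.

We use the constants

$$a=\ln(2p),\qquad b=-\ln(2q),\qquad d=a+b=\ln(p/q),$$

which satisfy $0<I<a<b$. The function $\rho$ is strictly convex and $\rho(0)=\rho(1)=1$. Hence

$$r_*=1-\frac{\ln(b/a)}{d}\in(0,1),\qquad \lambda=\rho(r_*)<1.$$

For $x\in[0,I]$, carrying out the maximization that defines $J$ gives

$$J(x)=\theta\ln\frac\theta p+(1-\theta)\ln\frac{1-\theta}q,\qquad\text{where }\theta=\theta(x)=\frac{x+b}d\in[b/d,\,p].$$

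Thus $J$ is smooth on $[0,I]$, with

$$J''>0,\qquad J(0)=-\ln\lambda,\qquad J'(0)=-r_*,\qquad J(I)=J'(I)=0. \tag{2.1}$$

Unless stated otherwise, $c$, $C$, and the constants implicit in $\asymp$ are positive, depend only on $p$, and may change from line to line.

## 3. The probabilistic bisection algorithm

### 3.1. Updating process

Let $f_n$ and $F_n$ be the density and cdf of $X^*$ given $\mathcal G_n$. For $n=0,1,\dots$ the PBA performs the following steps.

1. Query $X_n=F_n^{-1}(1/2)$ and observe $Z_n$.
2. Of the intervals $[0,X_n)$ and $[X_n,1]$, multiply $f_n$ by $2p$ on the one indicated by $Z_n$ and by $2q$ on the other. By Bayes' rule the result is $f_{n+1}$.

The cdf $F_0$ is an increasing homeomorphism of $[0,1]$. The points $F_0(X_n)$ are the queries of the PBA with uniform prior, target $F_0(X^*)$, and the same noise $(Q_n)_n$. *We therefore assume that $f_0\equiv1$ until the proof of Theorem 5.1 at the end of section 5.1.* The density $f_n$ is then a positive step function that can jump only at $X_0,\dots,X_{n-1}$.

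Two auxiliary processes appear throughout. The first is a random walk with drift $I$, together with its running maximum:

$$L_n=\sum_{k=0}^{n-1}\big(aQ_k-b(1-Q_k)\big),\qquad M_n=\max_{0\le k\le n}L_k .$$

It is independent of $X^*$. For the second, let $m(u)=\min\{u,1-u\}$, let $(\xi_n)_n$ be iid and uniform on $\{2p,2q\}$, and define a Markov chain on $(0,1/2]$ by

$$A_{n+1}=m(\xi_nA_n). \tag{3.1}$$

We write $\mathbf P_x$ and $\mathbf E_x$ for its law and expectation when $A_0=x$. The following facts are standard; compare [11] and [13, Proposition 5.3].

LEMMA 3.1.

(i) *The variable $U_n=F_n(X^*)$ is uniform on $[0,1]$ and independent of $\mathcal G_n$, and $f_n(X^*)=e^{L_n}$.*

(ii) *For $x\in(0,1)$, the process $(m(F_n(x)))_n$ is the chain (3.1) started at $m(x)$.*

(iii) *Put $A_{k,n}=m(F_n(X_k))$ for $k\le n$. The process $(A_{k,k+j})_{j\ge0}$ is independent of $\mathcal G_k$ and is the chain (3.1) started at $1/2$.*

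### 3.2. The local scale of the posterior

For $x\in(0,1)$, let $f_n(x\pm)$ be the one-sided limits of $f_n$, and define

$$D_n^\pm(x)=\frac{m(F_n(x))}{f_n(x\pm)}.$$

This is the length that the smaller posterior tail at $x$ would occupy if its density were $f_n(x\pm)$. We need it at the current median and at the target:

$$Y_n=\max\{D_n^-(X_n),D_n^+(X_n)\},\qquad W_n=m(U_n)e^{-L_n}.$$

Almost surely $X^*$ is never queried, and then $W_n=D_n^\pm(X^*)$. By Lemma 3.1,

$$Y_k,\ A_{k,n},\ \text{and }U_n\text{ are mutually independent for each }k\le n. \tag{3.2}$$

LEMMA 3.2.

(i) *For every $x\in(0,1)$, both $D_n^+(x)$ and $D_n^-(x)$ are nonincreasing in $n$. In particular, if $k\le n$ and $f_n$ equals a constant $f$ on an open interval with endpoint $X_k$, then $A_{k,n}/f\le Y_k$.*

(ii) *Almost surely, $\min\{q,m(X^*)\}\,e^{-M_n}\le W_n\le\frac12e^{-M_n}$.*

Part (i) is the differential form of an observation of Alsedà and Misiurewicz [1]. They studied the inverses of the maps $F_n(x)\mapsto F_{n+1}(x)$ as a random dynamical system and showed that these are nonexpanding in the metric $du/m(u)$. Both lemmas are proved in the appendix.

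## 4. First passage estimates for the random walk

For $n\ge0$ and $t\ge0$, define

$$\Psi_n(t)=\mathbb P(M_n\le t),\qquad w_n=(n+1)^{-3/2}\lambda^n.$$

Forcing the first step to be negative shows that $\Psi_n(t)\ge\Psi_{n+1}(t)\ge q\Psi_n(t+b)$. With $\gamma=b^{-1}\ln(1/q)$, iteration gives

$$\Psi_n(t)\le\Psi_n(t+y)\le q^{-1}e^{\gamma y}\Psi_n(t)\qquad\text{for }t,y\ge0. \tag{4.1}$$

For $n\ge1$, let

$$B_n(t)=\begin{cases}\dfrac{1+t}{n+\sqrt n\,(nI-t)}\,e^{-nJ(t/n)},&0\le t\le nI,\\[2mm]1,&t>nI.\end{cases}$$

PROPOSITION 4.1. *Uniformly in $n\ge1$ and $t\ge0$, we have $\Psi_n(t)\asymp B_n(t)$.*

The next lemma compares different times, uniformly in the level $t$.

LEMMA 4.2. *There is a constant $C_0$ such that, for all $t\ge0$ and $0\le k\le n$,*

$$\frac{\Psi_k(t)}{w_k}\le C_0\frac{\Psi_n(t)}{w_n}. \tag{4.2}$$

*Furthermore,*

$$C_0^{-1}w_n\le\Psi_n(t)\le C(1+t)e^{r_*t}w_n, \tag{4.3}$$

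$$\sum_{k=0}^nw_kw_{n-k}\le Cw_n,\qquad\sum_{k=0}^n\Psi_k(t)w_{n-k}\le C\Psi_n(t). \tag{4.4}$$

We close two inductions in section 5 with the following inequality. Its proof uses a splitting of convolutions that is familiar from the theory of subexponential sequences [3].

LEMMA 4.3. *For $\varepsilon,C_1>0$ there is a constant $C'=C'(p,\varepsilon,C_1)$ with the following property. Suppose that*

$$0\le\kappa_j\le C_1w_j\quad(j\ge1),\qquad\sum_{j\ge1}\lambda^{-j}\kappa_j\le\varepsilon.$$

*If $t\ge0$, $H>0$, and $0\le g_k\le\min\{1,H\Psi_k(t)\}$ for $0\le k<n$, then*

$$\sum_{j=1}^n\kappa_jg_{n-j}\le(4C_0\varepsilon H+C')\,\Psi_n(t).$$

These three statements are proved in the appendix.

## 5. Main result: Two-sided bounds on the error distribution

THEOREM 5.1. *Let $p\in(1/2,1)$, and suppose that $K^{-1}\le f_0\le K$. There are positive constants $c$, $C$, and $t_0$, depending only on $p$ and $K$, such that for all $n\ge1$ and $t\ge t_0$,*

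$$\begin{aligned}cB_n(t)&\le\mathbb P\Big(\min_{k\le n}|X^*-X_k|>e^{-t}\Big)\le\mathbb P\big(|X^*-X_n|>e^{-t}\big)\\&\le\mathbb P\Big(\sup_{k\ge n}|X^*-X_k|>e^{-t}\Big)\le CB_n(t).\end{aligned}$$

*The upper bound holds for all $t\ge0$. In addition, every $\mathcal G_n$-measurable estimator $\hat X$ satisfies $\mathbb P(|X^*-\hat X|>e^{-t})\ge cB_n(t)$ for $t\ge t_0$.*

By Proposition 4.1 and (4.1), the theorem says that the error has the same tail function as $e^{-M_n}$, up to constant factors. For an arbitrary positive prior it holds with distances measured by $|F_0(x)-F_0(y)|$.

To illustrate the constants, take $p=0.9$. Then $I\approx0.368$, $-\ln\lambda\approx0.112$, and $r_*\approx0.542$. The bound on the mean in [13] has exponent about $0.045$. Even the bound $O(\lambda^n)$ on the mean gives a nontrivial tail estimate for less than a third of the rates in $(0,I)$.

*Sketch of proof of Theorem 5.1.* Lemma 3.2 relates the local scale $W_n$ at the target to $e^{-M_n}$. The error can differ from $W_n$ because $f_n$ jumps at earlier queries. A query made $j$ steps ago remains in the bulk of the posterior with probability $O(w_j)$ (Proposition 5.2), and its effect is controlled by the scale $Y_k$ at the time $k$ when it was made. By (4.4) these effects can be summed, provided that $\mathbb P(Y_k>e^{-t})\le C\Psi_k(t)$.

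This last bound is the main difficulty. Lemma 3.2 describes the scale at a uniformly random quantile, whereas $Y_k$ is the scale at the particular quantile $1/2$. In Proposition 5.3 we compare the median with a random quantile in a short adjacent window. The comparison fails only if the window contains an earlier query, which leads to a renewal inequality with a small kernel. Bounding a point value by a local average plus nearby jumps is an idea borrowed from Lasota and Yorke [9].

### 5.1. Proof of the main result

We begin with the chain (3.1). The summable factor $(n+1)^{-3/2}$ in $w_n$ is essential in what follows.

PROPOSITION 5.2. *There is $\beta\in(0,1)$ such that $\mathbf E_x[A_n]\le\mathbf E_x[A_n^\beta]\le Cw_n$ for all $n\ge0$ and $x\in(0,1/2]$.*

*Proof.* Choose $\beta\in(0,1)$ with $\lambda e^{(1-\beta)a}<1$. The first inequality is clear. Call $n\ge1$ a *crossing time* if $\xi_{n-1}A_{n-1}>1/2$, and let $\sigma_1<\sigma_2<\cdots$ be the crossing times, with $\sigma_\ell=\infty$ if there are fewer than $\ell$. Put $S_n=\sum_{k<n}\ln\xi_k$.

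*Step 1: a bounded number of crossings.* Let $t=\ln(1/(2x))$. The event $\{\sigma_1>n\}$ equals $\{\max_{k\le n}S_k\le t\}$, and on it $A_n=xe^{S_n}$. Weighting the law of $(S_k)_{k\le n}$ by $e^{S_n}$ produces the law of $(L_k)_{k\le n}$. Hence

$$\mathbf E_x[A_n^\beta;\sigma_1>n]=2^{1-\beta}x\,\mathbb E\big[e^{(1-\beta)(t-L_n)};M_n\le t\big].$$

If $M_n\le t$ and $t-L_n\ge ia$ for an integer $i\ge0$, then $M_{n+i}\le t$. By (4.3), this event has probability at most $C(1+t)e^{r_*t}\lambda^iw_n$. Summing over $i$, and using the choice of $\beta$, $x=e^{-t}/2$, and $r_*<1$, we obtain

$$\mathbf E_x[A_n^\beta;\sigma_1>n]\le C(1+t)e^{-(1-r_*)t}w_n\le Cw_n.$$

A crossing at time $n$ requires $A_{n-1}>1/(4p)$, so Markov's inequality gives $\mathbf P_x(\sigma_1=n)\le Cw_{n-1}\le Cw_n$. By the strong Markov property and (4.4), for each $\ell\ge1$ there is a constant $K_\ell$ such that, for all $x$ and $n$,

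$$\mathbf P_x(\sigma_\ell=n)\le K_\ell w_n,\qquad\mathbf E_x[A_n^\beta;\sigma_\ell>n]\le K_\ell w_n. \tag{5.1}$$

*Step 2: many crossings.* We claim that

$$\sup_x\mathbf E_x[\lambda^{-\sigma_\ell};\sigma_\ell<\infty]\to0\qquad\text{as }\ell\to\infty. \tag{5.2}$$

Put $s=1-r_*$, so that $\mathbf E_x[\xi_0^s]=\lambda$. Under $\tilde{\mathbf P}_x$, let the $\xi_n$ be iid and take the value $v\in\{2p,2q\}$ with probability $v^s/(2\lambda)$. Let $\chi_i=A_{\sigma_i}/(1-A_{\sigma_i})<1$. At the $i$th crossing the chain is multiplied by the extra factor $\chi_i$, and it lands in $[q,1/2)$. Thus

$$q\le A_{\sigma_\ell}=xe^{S_{\sigma_\ell}}\chi_1\cdots\chi_\ell.$$

Changing the measure on each event $\{\sigma_\ell=n\}$ gives

$$\mathbf E_x[\lambda^{-\sigma_\ell};\sigma_\ell<\infty]=\tilde{\mathbf E}_x[e^{-sS_{\sigma_\ell}};\sigma_\ell<\infty]\le(2q)^{-s}\,\tilde{\mathbf E}_x[(\chi_1\cdots\chi_\ell)^s;\sigma_\ell<\infty].$$

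Let $x_0=1/(1+2p)$. If $A_{\sigma_1}\le x_0$, then $\chi_1\le1/(2p)$. If $A_{\sigma_1}>x_0$ and the next multiplier is $2p$, then the next step is a crossing and $A_{\sigma_2}<1-2px_0=x_0$, so $\chi_2\le1/(2p)$. Therefore, for every $x$,

$$\tilde{\mathbf E}_x[(\chi_1\chi_2)^s;\sigma_2<\infty]\le1-\frac{(2p)^s}{2\lambda}\big(1-(2p)^{-s}\big)<1.$$

The strong Markov property at $\sigma_2,\sigma_4,\dots$ now yields (5.2).

*Step 3: induction.* Fix $\ell$ such that the supremum in (5.2) is at most $\varepsilon=1/(8C_0)$. The numbers $g_n=\sup_x\mathbf E_x[A_n^\beta]\le1$ satisfy

$$g_n\le K_\ell w_n+\sup_x\sum_{j=1}^n\mathbf P_x(\sigma_\ell=j)\,g_{n-j}.$$

Suppose that $g_k\le H\Psi_k(0)$ for all $k<n$. By (5.1), Lemma 4.3, and (4.3),

$$g_n\le(K_\ell C_0+H/2+C')\Psi_n(0).$$

Taking $H=2(K_\ell C_0+C')$, we conclude by induction that $g_n\le H\Psi_n(0)\le Cw_n$ for all $n$. □

We can now control the scale of the posterior at its median.

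PROPOSITION 5.3. *For all $n\ge0$ and $t\ge0$, we have $\mathbb P(Y_n>e^{-t})\le C\Psi_n(t)$.*

*Proof.* Write $g_n(t)=\mathbb P(Y_n>e^{-t})$, and let $\eta\in(0,1/4]$. On $\{Y_n>e^{-t}\}$, the smaller of the two values $f_n(X_n\pm)$ is a number $f<e^t/2$. Let $V=(1/2-\eta,1/2)$ if $f=f_n(X_n-)$, and let $V=(1/2,1/2+\eta)$ otherwise. This choice is $\mathcal G_n$-measurable. We split $\{Y_n>e^{-t}\}$ into two events.

Let $E_1\in\mathcal G_n$ be the part on which no $F_n(X_k)$ with $k<n$ lies in $V$. On $E_1$ we have $f_n=f$ throughout $F_n^{-1}(V)$. If also $U_n\in V$, then $W_n>1/(4f)>e^{-t}/2$, and Lemma 3.2(ii) gives $M_n\le t$. Since $U_n$ is uniform and independent of $\mathcal G_n$,

$$\eta\,\mathbb P(E_1)=\mathbb P(E_1\cap\{U_n\in V\})\le\Psi_n(t).$$

On the remaining part, choose $k<n$ with $F_n(X_k)\in V$ and with $X_k$ as close as possible to $X_n$. Then $f_n=f$ between $X_k$ and $X_n$, and $1/2-\eta<A_{k,n}<1/2$. Lemma 3.2(i) gives $Y_k\ge A_{k,n}/f>e^{-t}/2$. A union bound over $k$, together with (3.2) and Lemma 3.1(iii), shows that

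$$g_n(t)\le\eta^{-1}\Psi_n(t)+\sum_{j=1}^n\kappa_j(\eta)\,g_{n-j}(t+\ln2), \tag{5.3}$$

where $\kappa_j(\eta)=\mathbf P_{1/2}(1/2-\eta<A_j<1/2)$.

By Proposition 5.2, $\kappa_j(\eta)\le4\mathbf E_{1/2}[A_j]\le C_1w_j$, with $C_1$ independent of $\eta$. For fixed $j$ the variable $A_j$ takes finitely many values, so $\kappa_j(\eta)=0$ for small $\eta$. Since $\sum_j\lambda^{-j}w_j<\infty$, dominated convergence gives

$$\sum_{j\ge1}\lambda^{-j}\kappa_j(\eta)\to0\qquad\text{as }\eta\to0.$$

By (4.1) there is $C_2$ with $\Psi_n(t+\ln2)\le C_2\Psi_n(t)$. Fix $\eta$ so that the last sum is at most $\varepsilon=1/(8C_0C_2)$.

Suppose that $g_k(t)\le H\Psi_k(t)$ for all $k<n$ and all $t\ge0$. Applying Lemma 4.3 at level $t+\ln2$ in (5.3), we get

$$g_n(t)\le(\eta^{-1}+H/2+C_2C')\Psi_n(t)\qquad\text{for all }t\ge0.$$

The choice $H=2(\eta^{-1}+C_2C')$ closes the induction. For $n=0$ the sum in (5.3) is empty, so this also covers the base case. □

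The next two propositions pass from local scales to the error.

PROPOSITION 5.4. *For all $n\ge0$ and $t\ge0$, we have $\mathbb P(|X^*-X_n|>e^{-t})\le C\Psi_n(t)$.*

*Proof.* The variable $\Lambda=\ln(1/(2m(U_n)))$ is exponential with mean 1. Let $\mathcal I$ be the open interval with endpoints $X_n$ and $X^*$. Substituting $u=F_n(x)$ gives

$$\int_{\mathcal I}\frac{f_n(x)}{m(F_n(x))}\,dx=\Lambda. \tag{5.4}$$

Take $x\in\mathcal I\setminus\{X_0,\dots,X_n\}$. Moving from $x$ toward $X_n$, let $X_k$, $k\le n$, be the first query point reached. The density $f_n$ is constant between $x$ and $X_k$, and $A_{k,n}\ge m(F_n(x))\ge m(U_n)$. Hence $m(F_n(x))/f_n(x)\le Y_k$ by Lemma 3.2(i). Combining this with (5.4) yields

$$|X^*-X_n|\le\Lambda\max\{Y_k:\ k\le n,\ A_{k,n}\ge e^{-\Lambda}/2\}.$$

By a union bound and (3.2),

$$\mathbb P(|X^*-X_n|>e^{-t})\le\sum_{k=0}^n\int_0^\infty e^{-y}\,\mathbb P(Y_k>e^{-t}/y)\,\mathbf P_{1/2}(A_{n-k}\ge e^{-y}/2)\,dy.$$

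By Proposition 5.3 and (4.1), the first probability in the integral is at most $C\Psi_k(t+\ln(1+y))\le C(1+y)^\gamma\Psi_k(t)$. By Proposition 5.2, the second is at most $Ce^{\beta y}w_{n-k}$. The integral converges because $\beta<1$, and (4.4) finishes the proof. □

PROPOSITION 5.5. *Let $\Delta_n=\min_{k\le n}|X^*-X_k|$. There is $t_1>0$ such that $\mathbb P(\Delta_n>e^{-t})\ge c\Psi_n(t)$ for all $n\ge0$ and $t\ge t_1$.*

*Proof.* Let $t\ge0$ and $G=\{W_n\ge qe^{-t}\}$. By Lemma 3.2(ii) and the independence of $X^*$ and $M_n$,

$$\mathbb P(G)\ge\mathbb P(m(X^*)\ge q)\,\Psi_n(t)=(p-q)\Psi_n(t).$$

Let $\eta\in(0,1/2]$, and suppose that $G$ occurs and $\Delta_n\le\eta W_n$. Choose $k\le n$ with $|X^*-X_k|=\Delta_n$. Between $X^*$ and $X_k$ the density $f_n$ equals $e^{L_n}$, so

$$|A_{k,n}-m(U_n)|\le|F_n(X_k)-U_n|=e^{L_n}\Delta_n\le\eta\,m(U_n).$$

It follows that $A_{k,n}\ge m(U_n)/2$ and $|A_{k,n}-m(U_n)|\le2\eta A_{k,n}$. Lemma 3.2(i) also gives

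$$Y_k\ge A_{k,n}e^{-L_n}\ge W_n/2>qe^{-t}/3.$$

The density of $m(U_n)$ is at most 2. Using (3.2), Propositions 5.2 and 5.3, (4.1), and (4.4), we find

$$\mathbb P(G\cap\{\Delta_n\le\eta W_n\})\le\sum_{k=0}^n\mathbb P(Y_k>qe^{-t}/3)\cdot8\eta\,\mathbf E_{1/2}[A_{n-k}]\le C\eta\,\Psi_n(t),$$

where $C$ does not depend on $\eta$. Fix $\eta$ with $C\eta\le(p-q)/2$. Then

$$\mathbb P(\Delta_n>\eta qe^{-t})\ge\tfrac12(p-q)\Psi_n(t)\qquad\text{for all }t\ge0.$$

Put $t_1=\ln(1/(\eta q))$, replace $t$ by $t-t_1$, and apply (4.1). □

*Proof of Theorem 5.1.* Now let $K^{-1}\le f_0\le K$. The map $F_0$ changes distances by a factor of at most $K$. By the reduction in section 3.1 and (4.1), Propositions 5.4 and 5.5 remain valid with constants depending also on $K$. Proposition 4.1 allows us to replace $\Psi_n$ by $B_n$. It remains to treat the supremum and the estimator $\hat X$.

For $\delta>0$, let $\tau=\inf\{k>n:|X_k-X_n|>\delta\}$. On $\{\tau=k\}\in\mathcal G_k$, the target lies on the far side of $X_k$ from $X_n$ with conditional probability $1/2$. Thus $\mathbb P(\tau<\infty)\le2\mathbb P(|X^*-X_n|>\delta)$, as in Lévy's inequality. Consequently

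$$\mathbb P\Big(\sup_{k\ge n}|X^*-X_k|>2\delta\Big)\le3\,\mathbb P(|X^*-X_n|>\delta).$$

Next we claim that

$$\mathbb P(|X^*-X_n|>2\delta\mid\mathcal G_n)\le2\,\mathbb P(|X^*-\hat X|>\delta\mid\mathcal G_n).$$

This is trivial when the right-hand side is at least 1. Otherwise $[\hat X-\delta,\hat X+\delta]$ has posterior mass greater than $1/2$, so it contains $X_n$, and the claim follows from the triangle inequality. In both estimates, (4.1) absorbs the factor 2 in the accuracy, after $t_0$ is increased if necessary. □

### 5.2. Error exponent, moments, and robustness

In this subsection constants may also depend on the prior and on $R$ or $r$. Setting $t=nR$ in Theorem 5.1 gives the error exponent.

COROLLARY 5.6. *Under the assumptions of Theorem 5.1, (1.2) holds for each $R\in(0,I)$. No other estimator based on the responses to the first $n$ PBA queries attains a smaller order.*

For comparison, the random coding exponent [5] is $\max_{0\le r\le1}\{E_0(r)-rR\}$, where

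$$e^{-E_0(r)}=2^{-r}\big(p^{1/(1+r)}+q^{1/(1+r)}\big)^{1+r}.$$

Hölder's inequality gives $e^{-E_0(r)}<\rho(r)$ for $r>0$, and the maximum defining $J(R)$ is attained in $(0,r_*)$. Hence $J(R)$ is strictly smaller than the random coding exponent at every $R\in(0,I)$.

Integrating the tail bounds gives all moments.

COROLLARY 5.7. *Under the assumptions of Theorem 5.1, (1.3) holds for every $r>0$. For $r\ge1$ it holds for every positive prior density.*

In particular, under the assumptions of [13, Theorem 5.1], $\mathbb E[|X^*-X_n|]=o(c^{-n})$ if and only if $c\le1/\lambda$. The three regimes in (1.3) parallel the strongly, intermediately, and weakly subcritical regimes of branching processes in a random environment [6], which are also governed by the extremum of a random walk.

When $t=nI+O(\sqrt n)$, the probability in Theorem 5.1 is of order one. The next result identifies its limit.

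PROPOSITION 5.8. *Under the assumptions of Theorem 5.1, $\sup_n\mathbb E\big[\big|\ln|X^*-X_n|+L_n\big|\big]<\infty$. Hence $(\ln|X^*-X_n|+nI)/(d\sqrt{npq})$ converges in distribution to a standard normal variable.*

Corollary 5.7 and Proposition 5.8 are proved in the appendix.

Theorem 5.1 persists when the true density of $X^*$ is within constant factors of $f_0$, because every probability then changes by a bounded factor. It cannot, however, hold at every fixed target. To see this, take the uniform prior, let $X^*=1/2$, and let $p\in(0.9,1)$ solve $2q(2p)^3=1$. Then $b=3a$ and $\lambda=2\cdot3^{-3/4}<0.9<p$.

Four correct responses multiply the density on $[0,1/2)$ by $2q,2p,2p,2p$ in turn. After $4j$ correct responses this density is therefore still 1, and $X_{4j}=1/2$. One wrong response then moves the median to $1/(4p)$. So at time $4j+1$ the error equals $1/2-1/(4p)$ with probability at least $qp^{4j}$, which is exponentially larger than $\lambda^{4j+1}$.

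## 6. Summary and future research

For a prior bounded above and below, the error of the PBA has the tail function of $e^{-M_n}$ up to constant factors, where $M_n$ is the running maximum of a random walk driven only by the noise. The comparison holds at every sample size and every sufficiently small accuracy. It determines the error exponent at all rates below capacity and the order of all moments.

Three questions remain.

(i) *Leading constants.* Our proofs do not give useful numerical values for $c$ and $C$. Exact asymptotics may depend on whether $b/a$ is rational.

(ii) *Fixed targets.* The example in section 5.2 shows that some targets are exponentially harder than average. It would be of interest to describe the set of targets at which (1.1) holds.

(iii) *Other noise models.* We used both the symmetry of the noise and the boundedness of the likelihood ratios. A similar comparison may hold for posterior matching over more general channels.

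## Appendix. Additional proofs

*Proof of Lemma 3.1.* The conditional cdf $F_n$ is continuous, so $U_n$ is uniform given $\mathcal G_n$. A correct response multiplies the density at $X^*$ by $2p$ and a wrong one multiplies it by $2q$. This proves (i).

For $x\in(0,1)$, let $\xi$ be the factor applied at step $n$ on $[0,X_n)$ if $x\le X_n$, and the factor applied on $[X_n,1]$ otherwise. The smaller tail at $x$ lies on that side, so

$$m(F_{n+1}(x))=m\big(\xi\,m(F_n(x))\big). \tag{A.1}$$

Since $X_n$ is the median, $Z_n$ is uniform on $\{-1,+1\}$ given $\mathcal G_n$. For any $\mathcal G_n$-measurable $x$, the factor $\xi$ is therefore uniform on $\{2p,2q\}$ given $\mathcal G_n$. Taking $x$ constant gives (ii), and taking $x=X_k$ gives (iii). □

*Proof of Lemma 3.2.* Let $x\ne X_n$ and $A=m(F_n(x))$. Both values $f_n(x\pm)$ are multiplied by the factor $\xi$ in (A.1), and $m(\xi A)\le\xi A$. Thus $D_{n+1}^\pm(x)\le D_n^\pm(x)$. Equality holds unless $\xi A>1/2$, in which case $m(F_{n+1}(x))=1-\xi A\ge q$. If $x=X_n$, the numerator of $D_n^\pm(x)$ is multiplied by $2q$ and the denominator by at least $2q$. This proves (i).

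By (i), $W_n\le W_k\le\frac12e^{-L_k}$ for every $k\le n$, which gives the upper bound in (ii). For the lower bound, let $k$ be the least index with $W_k=W_n$. If $k=0$, then $W_n=m(X^*)\ge m(X^*)e^{-M_n}$. Otherwise $W_k<W_{k-1}$, so $m(U_k)\ge q$ by the preceding paragraph. Then $W_n\ge qe^{-L_k}\ge qe^{-M_n}$. □

*Proof of Proposition 4.1.* For integers $j\ge\max\{1,t/I\}$, put

$$h_j(t)=(1+t)(j+1)^{-3/2}e^{-jJ(t/j)}.$$

We first show that

$$\Psi_n(t)\asymp\sum_{j>n}h_j(t)\qquad\text{whenever }n\ge t/I. \tag{A.2}$$

We use a classical cyclic shift identity (see [12]): for $j\ge1$,

$$\mathbb E[M_j-M_{j-1}\mid L_j]=L_j/j\qquad\text{on }\{L_j>0\}. \tag{A.3}$$

To verify it, extend $j$ given increments with sum $S>0$ periodically in both directions, and let $(s_i)_{i\in\mathbb Z}$ be the partial sums. Put $\mu_i=\sup_{k\le i}s_k=\max_{i-j<k\le i}s_k$. For the cyclic shift ending at $i$, the value of $M_j-M_{j-1}$ is $\mu_i-\mu_{i-1}$. These values add up over one period to $\mu_j-\mu_0=S$. Exchangeability gives (A.3).

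Let $t'=t+a/2$ and

$$T=\sum_{j>n}(M_j-M_{j-1})\,\mathbb 1\{t'<L_j\le t'+d\}.$$

The process $(M_j)_j$ tends to infinity with increments at most $a$, and $L_j=M_j$ whenever it increases. Since $d-a=b$,

$$b\,\mathbb 1\{M_n\le t'\}\le T\le(a+d)\,\mathbb 1\{M_n\le t'+d\}.$$

By (4.1) and (A.3),

$$\Psi_n(t)\asymp\mathbb E[T]\asymp(1+t)\sum_{j>n}j^{-1}\,\mathbb P(t'<L_j\le t'+d).$$

The possible values of $L_j$ are $id-jb$ for $0\le i\le j$. For $j>n\ge t/I$ we have $-jb<t'<ja$, so exactly one of them lies in $(t',t'+d]$. Its index satisfies $|i-j\theta|\le3/2$, where $\theta=\theta(t/j)\in[b/d,p]$. Its probability is

$$\binom ji\theta^i(1-\theta)^{j-i}\cdot\Big(\frac p\theta\Big)^i\Big(\frac q{1-\theta}\Big)^{j-i}\asymp j^{-1/2}e^{-jJ(t/j)}.$$

This follows from Stirling's formula, uniformly because $\theta$ stays in a compact subset of $(0,1)$. We have proved (A.2).

To evaluate the sum, let $n\ge\max\{1,t/I\}$, put $\varepsilon=I-t/n\in[0,I]$, and define $G(x)=xJ(t/x)$ for real $x\ge n$. By (2.1),

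$$G'(x)=\int_{t/x}^IvJ''(v)\,dv\asymp I-t/x.$$

For $i\ge0$, the quantity $I-t/(n+i)=(n\varepsilon+iI)/(n+i)$ lies between $\max\{\varepsilon,iI/(n+i)\}$ and $\varepsilon+iI/n$. Integration gives

$$c\max\big\{i\varepsilon,\ \min\{i^2/n,\,i\}\big\}\le G(n+i)-G(n)\le C(i\varepsilon+i^2/n).$$

The left inequality shows that $\sum_{i\ge1}h_{n+i}(t)/h_n(t)\le C\min\{1/\varepsilon,\sqrt n\}$. The right inequality shows that the first $\lceil1/(\varepsilon+n^{-1/2})\rceil$ terms of this sum are bounded below. Hence

$$\Psi_n(t)\asymp\frac{h_n(t)}{\varepsilon+n^{-1/2}}\asymp B_n(t)\qquad\text{for }t\le nI.$$

For $t>nI$ we have $1\ge\Psi_n(t)\ge\Psi_n(nI)\ge c$. □

*Proof of Lemma 4.2.* Put $n_0=\lceil t/I\rceil$. By the convexity of $J$, the ratio

$$h_j(t)/w_j=(1+t)\exp\{j(J(0)-J(t/j))\}$$

is nondecreasing in $j$. For $n_0\le k\le n$ and $i\ge1$, it follows that

$$\frac{h_{k+i}(t)}{h_{n+i}(t)}\le\frac{w_{k+i}}{w_{n+i}}\le\frac{w_k}{w_n}.$$

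Together with (A.2), this gives (4.2) for $n_0\le k\le n$.

By (4.1) and Proposition 4.1, $\Psi_{n_0}(t)\ge c\Psi_{n_0}(n_0I)\ge c$; this is trivial if $n_0=0$. So for $k\le n\le n_0$, both $\Psi_k(t)$ and $\Psi_n(t)$ lie in $[c,1]$, and (4.2) holds because $w_k\ge w_n$. The case $k\le n_0\le n$ follows by combining the two cases.

The lower bound in (4.3) is (4.2) with $k=0$. By (2.1), $J(x)\ge-\ln\lambda-r_*x$, so $h_j(t)\le(1+t)e^{r_*t}w_j$. Thus (A.2) gives the upper bound for $n\ge n_0$, and (4.2) extends it to smaller $n$.

Finally,

$$w_{n-i}\le2^{3/2}\lambda^{-i}w_n\qquad\text{for }0\le i\le n/2. \tag{A.4}$$

The first inequality in (4.4) follows from (A.4), symmetry, and $\sum_i\lambda^{-i}w_i<\infty$. The second follows from the first and (4.2). □

*Proof of Lemma 4.3.* For $j\le n/2$, (4.2) and (A.4) give $g_{n-j}\le2^{3/2}C_0H\lambda^{-j}\Psi_n(t)$. These terms contribute at most $2^{3/2}C_0\varepsilon H\Psi_n(t)$.

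For the remaining terms, put $k=n-j<n/2$, so that $\kappa_j\le2^{3/2}C_1\lambda^{-k}w_n$. Choose $k_0$ with $2^{3/2}C_1\sum_{k\ge k_0}(k+1)^{-3/2}\le\varepsilon$. By (4.2),

$$\kappa_{n-k}\,g_k\le2^{3/2}C_1C_0H(k+1)^{-3/2}\Psi_n(t),$$

so the terms with $k\ge k_0$ contribute at most $C_0\varepsilon H\Psi_n(t)$. For $k<k_0$ we use $g_k\le1$ and (4.3). These terms contribute at most $C'\Psi_n(t)$, with $C'=2^{3/2}C_1C_0k_0\lambda^{-k_0}$. The claim follows since $2^{3/2}+1<4$. □

*Proof of Corollary 5.7.* We have $\mathbb E[|X^*-X_n|^r]=\int_0^\infty re^{-rt}\,\mathbb P(|X^*-X_n|>e^{-t})\,dt$. Since $\Psi_n$ is nondecreasing,

$$\int_{t_0}^\infty e^{-rt}\Psi_n(t)\,dt\ge e^{-rt_0}\int_0^\infty e^{-rt}\Psi_n(t)\,dt.$$

By Theorem 5.1 and Proposition 4.1, the moment is therefore comparable to $\int_0^\infty e^{-rt}B_n(t)\,dt$.

Let $\Phi(x)=J(x)+rx$ on $[0,I]$. By (2.1) it has a unique minimizer $x_r$, and $x_r<I$. Fix $I'\in(x_r,I)$. The prefactor in $B_n(t)$ is at most $1+I$, so the range $t>nI'$ contributes $O(ne^{-n\Phi(I')})$. This is exponentially smaller than $e^{-n\Phi(x_r)}$. The remaining range contributes an amount comparable to

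$$n^{-3/2}\int_0^{nI'}(1+t)e^{-n\Phi(t/n)}\,dt. \tag{A.5}$$

There are three cases.

- If $r<r_*$, then $x_r>0$, $\Phi(x_r)=-\ln\rho(r)$ by convex duality, and $\Phi(x)-\Phi(x_r)\asymp(x-x_r)^2$. The integral in (A.5) has order $n^{3/2}\rho(r)^n$.
- If $r=r_*$, then $x_r=0$ and $\Phi(x)+\ln\lambda\asymp x^2$. The integral has order $n\lambda^n$.
- If $r>r_*$, then $x_r=0$ and $\Phi(x)+\ln\lambda\asymp x$. The integral has order $\lambda^n$.

This proves (1.3).

Now let $f_0$ be any positive density and let $r\ge1$. Because $X_n$ is the posterior median, $\mathbb E[|X^*-X_n|\mid\mathcal G_n]=\int_0^1m(F_n(x))\,dx$. The integrand is the chain (3.1) started at $m(F_0(x))$. Proposition 5.2 thus gives

$$\mathbb E[|X^*-X_n|^r]\le\mathbb E[|X^*-X_n|]\le Cw_n.$$

Conversely, Proposition 5.5 and (4.3) show that $|F_0(X^*)-F_0(X_n)|>e^{-t_1}$ with probability at least $cw_n$. On this event $|X^*-X_n|$ is bounded below by a positive constant, since $F_0$ is uniformly continuous. □

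*Proof of Proposition 5.8.* It suffices to treat the uniform prior. Let $N_n$ be the number of indices $k<n$ with $A_{k,n}\ge m(U_n)$. By (3.2) and Proposition 5.2,

$$\mathbb E[N_n]=2\sum_{j=1}^n\mathbf E_{1/2}[A_j]\le C.$$

Every earlier query between $X_n$ and $X^*$ is counted by $N_n$, and each contributes a jump of size $d$ to $\ln f_n$. Thus $|\ln f_n(x)-L_n|\le dN_n$ for $x$ strictly between these two points. The integral of $f_n$ over that interval is $|U_n-1/2|$, so

$$\big|\ln|X^*-X_n|+L_n\big|\le dN_n+\big|\ln|U_n-1/2|\big|.$$

The right-hand side has bounded expectation. The limit law follows from the central limit theorem for $L_n$, whose increments have mean $I$ and variance $pqd^2$. □
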